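\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Rd}{\mathbb R^d}
\newcommand{\E}{\mathbb E}
\newcommand{\rmd}{\mathrm d}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\newcommand{\VSB}{V_{\rm SB}}
\newcommand{\cvx}{\le_{\rm cvx}}
\newcommand{\MCov}{\mathrm{MCov}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\last}{\operatorname{last}}
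\newcommand{\tr}{\operatorname{tr}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}
\pagestyle{plain}

\title{Rearrangement inequalities for the Schr\"odinger--Bass bridge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether the order of the factors matters in an infimal convolution of Schr\"odinger--Bass problems and, more generally, in which order a time-dependent volatility penalty $\beta(t)$ on $[0,T]$ is cheapest to apply.

The answer is governed by the profile $\ell(t)=T-t+1/\beta(t)$. Two penalties give the same value for all Gaussian marginals if and only if their profiles are equimeasurable. For arbitrary marginals, in every dimension, we prove a rearrangement inequality: postponing large values of the profile lowers the value. A constant penalty is therefore the most expensive one in its class, and strictly so unless the bridge is linear.

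We deduce an exchange relation, with shifted parameters, for infimal convolutions. We also order the unshifted factors when the target is prescribed up to convex order, and prove a Gaussian saturation principle for monotone profiles. The symmetrized Talagrand inequality, which is the dual form of the functional Blaschke--Santal\'o inequality, is the limiting case in which the Schr\"odinger profile is reversed.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Two transport problems can be run one after the other, with the law at the junction left free. The value of the combined problem is the \emph{infimal convolution}
\[
    V\Box W(\mu,\nu):=\inf_{\rho}\bigl\{V(\mu,\rho)+W(\rho,\nu)\bigr\}.
\]
Hasenbichler, Pammer and Thonhauser~\cite{HPT} developed this operation for weak transport problems and used it to solve the Schr\"odinger--Bass problem. For classical transport with translation-invariant costs it is commutative, because displacements can be added in either order. For semimartingale transport it need not be, since the second stage observes the noise of the first. We show that for Schr\"odinger--Bass problems the effect of the order has a sign, once the problems are suitably parametrized.

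\subsection{The Schr\"odinger--Bass problem with a schedule}
Let $\mu,\nu\in\cP_2(\Rd)$. Given a horizon $T>0$ and a \emph{schedule} $\beta\colon[0,T]\to(0,\infty)$, consider
\begin{equation}\label{eq:SB}\tag{SB$\beta$}
    \VSB^{\beta(\cdot)}(\mu,\nu):=
    \inf_{\substack{X_0\sim\mu,\ X_T\sim\nu\\ \rmd X_t=a_t\rmd t+b_t\rmd B_t}}
    \E\left[\int_0^T\frac12|a_t|^2+\frac{\beta(t)}2|b_t-I_d|^2\,\rmd t\right].
\end{equation}
For $T=1$ and constant $\beta$ we write $\VSB^\beta$. This is the problem introduced in \cite{ALL} and solved in \cite{HPT}; see also \cite{HLMPT}. It approaches the Schr\"odinger problem for large $\beta$ and, after rescaling, the Bass problem of \cite{BBHK} for small $\beta$. The convolution $\VSB^{\beta_1}\Box\cdots\Box\VSB^{\beta_n}$ is the case of a step schedule on $[0,n]$.

Our question is the following. \emph{In which order should the penalties be applied? For instance, is it cheaper to transport like Schr\"odinger first and like Bass afterwards, or the other way round?}

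\subsection{Main results}
The right object to reorder is the \emph{profile}
\[
    \ell(t):=T-t+\frac1{\beta(t)}.
\]
Indeed, Proposition~\ref{prop:reduction} identifies \eqref{eq:SB} with a displacement followed by a weighted Bass problem:
\begin{equation}\label{eq:Vl}\tag{SB$\ell$}
    V_\ell(\mu,\nu):=
    \inf_{\substack{X_0\sim\mu,\ M_T\sim\nu\\ \rmd M_t=\sigma_t\rmd B_t}}
    \E\left[\frac{|M_0-X_0|^2}{2T}+\frac12\int_0^T\frac{|\sigma_t-I_d|^2}{\ell(t)}\,\rmd t\right].
\end{equation}
Gaussian marginals determine the distribution of $\ell$ and nothing more, whereas general marginals determine $\ell$ itself (Theorem~\ref{thm:gauss}).

Our main result, Theorem~\ref{thm:main}, compares profiles that Gaussian marginals cannot tell apart. Every rearrangement that moves larger values of $\ell$ behind smaller ones lowers $V_\ell(\mu,\nu)$, for all $\mu$ and $\nu$ at once. In particular, the increasing and decreasing rearrangements $\ell^\uparrow$ and $\ell^\downarrow$ satisfy
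\begin{equation}\label{eq:R}\tag{R}
    V_{\ell^\uparrow}\ \le\ V_\ell\ \le\ V_{\ell^\downarrow}\ \le\ \frac{\esssup\ell}{\essinf\ell}\,V_{\ell^\uparrow},
\end{equation}
and the last constant is optimal. The reason is that each Wiener chaos component of $M_T$ is paid for at the last time on which it depends, so that the cheap times should come last.

A constant penalty has a decreasing profile. Hence $\VSB^\beta$ is the largest of all the problems \eqref{eq:Vl} that share its Gaussian values. Theorem~\ref{thm:rigidity} shows that every nontrivial rearrangement is strictly cheaper, unless the dual potential is quadratic. The smallest problem in this class is explicit: reversing the profile turns the infimal convolution in the Schr\"odinger--Bass cost into a deconvolution (Proposition~\ref{prop:reversal}).

Between $V_{\ell^\uparrow}$ and $V_{\ell^\downarrow}$ also lies a time-homogeneous problem whose running cost is the Gaussian value of $V_\ell$ (Theorem~\ref{thm:shuffle}). This gives a saturation principle. If $\ell$ is non-decreasing and $\ell'$ is non-increasing, then $V_\ell\le V_{\ell'}$ holds for all marginals as soon as it holds for Gaussian ones (Corollary~\ref{cor:saturation}).

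\subsection{Two factors: an illustration}
Let $\beta>\beta'$. The convolutions $\VSB^\beta\Box\VSB^{\beta'}$ and $\VSB^{\beta'}\Box\VSB^{\beta}$ are not comparable. From $\delta_0$ to $\cN(0,sI_d)$, the first is smaller for small $s$ and the second for large $s$ (Example~\ref{ex:gauss}). There are two ways to restore an order.

First, if the terminal law is only required to be dominated by $\nu$ in convex order, then it is always best to apply the larger penalty first (Theorem~\ref{thm:convex}).

Second, one can shift the parameters while exchanging the factors. Whenever $\frac{\beta}{1+\beta}\le\beta'<1$,
\begin{equation}\label{eq:X}\tag{Ex}
    \VSB^{\beta'/(1-\beta')}\,\Box\,\VSB^{\beta/(1+\beta)}\ \le\ \VSB^{\beta}\,\Box\,\VSB^{\beta'}
\end{equation}
for all marginals, with equality for Gaussian ones. For $\beta'\le\frac\beta{1+\beta}$ the inequality is reversed (Theorem~\ref{thm:exchange}). For example,
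\[
    \VSB^{1}\Box\VSB^{1/3}(\delta_0,\nu)\le\VSB^{1/2}\Box\VSB^{1/2}(\delta_0,\nu),
\]
with equality if and only if $\nu$ is Gaussian.

\subsection{Related literature}
The profile $1-t$ corresponds to $\beta=\infty$. For this profile the weighted energy in \eqref{eq:Vl} represents relative entropy, as shown by Eldan and Mikulincer~\cite{EM}. Its version with two marginals is the martingale Schr\"odinger bridge studied in \cite{BBBL}.

The closest earlier work is that of Courtade, Fathi and Mikulincer~\cite{CFM}. They compare the martingale representations of one Wiener functional in forward and in reversed time, and deduce Fathi's symmetrized Talagrand inequality~\cite{Fathi}; see also \cite{Lehec}. The idea of reading the same functional in another filtration is theirs. We extend it from time reversal to arbitrary rearrangements, using the spectral measure of a noise functional in the sense of Tsirelson~\cite{Tsirelson}. Recently, Cont~\cite{Cont} refined Fathi's inequality by a symmetrized inequality for continuous martingales, in terms of Gantert's specific relative entropy~\cite{Gantert}. He also bounds the least specific entropy of a martingale with a given terminal law by the relative entropy of that law.

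In our terms, these results concern the profile $1-t$, a Dirac initial law, and two particular rearrangements, namely reversal and uniform shuffling; see Remark~\ref{rem:santalo}. We claim no novelty for these cases. For a Dirac initial law and constant $\beta<\infty$, the comparison with the reversed profile also follows from Fathi's inequality and the triangle inequality. To our knowledge, the results for general profiles and rearrangements, and all the results on infimal convolutions, are new. Gaussian saturation for other inequalities of Blaschke--Santal\'o type is proved in \cite{NT}.

\subsection{Organization of the paper}
Section~\ref{sec:reduction} moves the problem to Wiener space, and Section~\ref{sec:gauss} treats Gaussian marginals. The rearrangement inequality and its equality cases are proved in Section~\ref{sec:main}. Section~\ref{sec:conv} deals with infimal convolutions, and Section~\ref{sec:shuffle} with shuffling and reversal. Appendix~\ref{sec:aux} contains three auxiliary lemmas.

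\subsection{Notation}
\begin{itemize}[leftmargin=*,itemsep=0.25em]
    \item $|\cdot|$ denotes the Euclidean norm, the Hilbert--Schmidt norm, or Lebesgue measure, and $\|\cdot\|$ the $L^2$ norm of a random vector. We put $q_\beta(x):=\frac\beta2|x|^2$.
    \item $\bar\eta$ is the mean of $\eta$, $\cW_2$ the Wasserstein distance, and $W_\beta:=\frac\beta2\cW_2^2$. Further, $\MCov(\kappa,\eta)$ is the maximum of $\E[P\cdot F]$ over $P\sim\kappa$, $F\sim\eta$, and $\cvx$ is the convex order.
    \item $H$ is relative entropy, $\gamma_{x;t}:=\cN(x,tI_d)$, $\gamma_x:=\gamma_{x;1}$ and $\gamma:=\gamma_0$. Gaussian laws may be degenerate.
    \item The infima in \eqref{eq:SB} and \eqref{eq:Vl} run over all filtered probability spaces with a $d$-dimensional Brownian motion $B$. The controls are progressive and square-integrable, and $X_0,M_0$ are $\cF_0$-measurable and square-integrable. An inequality between two problems, written without arguments, is asserted for all $\mu,\nu\in\cP_2(\Rd)$.
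\end{itemize}

\section{Reduction to Wiener space}\label{sec:reduction}

In this section we write \eqref{eq:SB} as the minimization of a quadratic form over Wiener functionals with a given law. We then diagonalize this form.

\begin{definition}[Schedules and profiles]
A schedule is a Borel function $\beta\colon[0,T]\to(0,\infty)$ that is bounded and bounded away from zero. A profile is a function $\ell$ with the same properties that also satisfies $\esssup\ell\ge T$.
\end{definition}

The function $T-t+1/\beta(t)$ is a profile for every schedule $\beta$, and so is every function equimeasurable with it.

\subsection{The energy of a Wiener functional}
Let $\Omega$ carry independent variables $X_0\sim\mu$ and $U$, uniform on $[0,1]$, and an independent Brownian motion $B$. Let $\cF_t$ be generated by $X_0$, $U$ and $(B_s)_{s\le t}$, and put $L^2:=L^2(\cF_T;\Rd)$. Every $G\in L^2$ has a representation $G=G_0+\int_0^Tz_t\,\rmd B_t$ with $G_0=\E[G\,|\,\cF_0]$. Define
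\[
    \cE_\ell(G):=\frac{\|G_0\|^2}{2T}+\frac12\int_0^T\frac{\E|z_t|^2}{\ell(t)}\,\rmd t,
    \qquad
    \cQ_\ell(G):=\frac{T\|G_0\|^2}{2}+\frac12\int_0^T\ell(t)\,\E|z_t|^2\,\rmd t.
\]
These quadratic forms are convex conjugates of each other. Their square roots are norms equivalent to $\|\cdot\|$.

\begin{proposition}[Reduction]\label{prop:reduction}
Let $\ell$ be a profile and $\mu,\nu\in\cP_2(\Rd)$.
\begin{enumerate}[label=(\roman*)]
    \item $V_\ell(\mu,\nu)=\inf\{\cE_\ell(F-X_0-B_T):F\in L^2,\ F\sim\nu\}$.
    \item If $\ell$ is the profile of a schedule $\beta$, then $\VSB^{\beta(\cdot)}=V_\ell$.
    \item The map $\nu\mapsto V_\ell(\mu,\nu)^{1/2}$ is Lipschitz with respect to $\cW_2$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Part 1: proof of (i).} For $F\sim\nu$, the martingale $M_t=\E[F\,|\,\cF_t]$ is admissible and has cost $\cE_\ell(F-X_0-B_T)$. Conversely, let $(X_0,M)$ be admissible on some filtered space. Let $\sigma'$ be a simple process, and put $M'_T:=M_0+\int\sigma'\rmd B$. Lemma~\ref{lem:transfer} provides copies $F,F'\in L^2$ of $M_T,M_T'$ such that $\|F-F'\|=\|M_T-M_T'\|$ and $\cE_\ell(F'-X_0-B_T)$ is the cost of $(M_0,\sigma')$. Now let $\sigma'\to\sigma$ in $L^2$.

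\emph{Part 2: proof of (ii).} Given $G=G_0+\int z\,\rmd B\in L^2$, set
\[
    k_t:=\frac{z_t}{\ell(t)},\qquad a^\circ_t:=\frac{G_0}T+\int_0^tk_s\,\rmd B_s,\qquad b^\circ_t:=I_d+\frac{k_t}{\beta(t)}.
\]
Since $\int_0^Ta_t^\circ\,\rmd t=G_0+\int_0^T(T-t)k_t\,\rmd B_t$, the pair $(a^\circ,b^\circ)$ solves
\begin{equation}\label{eq:produce}
    \int_0^Ta_t\,\rmd t+\int_0^T(b_t-I_d)\,\rmd B_t=G.
\end{equation}
For every adapted solution $(a,b)$ of \eqref{eq:produce}, It\^o's isometry gives
\[
    2\cE_\ell(G)=\E[a_T^\circ\cdot G]=\E\int_0^Ta_t^\circ\cdot a_t+\beta(t)\,\langle b_t^\circ-I_d,b_t-I_d\rangle\,\rmd t.
\]
So $(a^\circ,b^\circ)$ has cost $\cE_\ell(G)$ in \eqref{eq:SB}, and by the Cauchy--Schwarz inequality no solution costs less. The first fact and (i) give $\VSB^{\beta(\cdot)}\le V_\ell$.

For the converse, approximate admissible controls $(a,b)$ by simple ones $(a',b')$, with terminal value $X_T'$. Transfer them to $\Omega$ as in Part~1. The copy $F'$ of $X_T'$ satisfies $\cE_\ell(F'-X_0-B_T)\le{\rm cost}(a',b')$, and it is close to the copy $F\sim\nu$ of $X_T$.

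\emph{Part 3: proof of (iii).} Split $U$ into two independent uniform variables. In (i) we may assume that $F$ does not depend on the second. Use it to construct $F'\sim\nu'$ with $\|F-F'\|=\cW_2(\nu,\nu')$, and apply the triangle inequality for $\cE_\ell^{1/2}$.
\end{proof}

\subsection{Spectral densities and clocks}
We recall some standard facts on multiple Wiener integrals; see \cite[Chapter~1]{Nualart}. Let $\mathbb W$ be an $\Rd$-valued white noise on a finite atomless measure space $(E,m)$, independent of a $\sigma$-field $\cF_0$. Let $\rmd S$ be the measure on non-empty finite subsets of $E$ that is induced on $n$-point sets by $m^{\otimes n}/n!$. A square-integrable function $G$ of $\cF_0$ and $\mathbb W$ expands as
\[
    G=G_0+\sum_{n\ge1}\frac1{n!}I_n(f_n),
\]
with symmetric $\cF_0$-measurable kernels $f_n$. Its \emph{spectral density} is
\[
    \varrho_G(\{e_1,\dots,e_n\}):=\E|f_n(e_1,\dots,e_n)|^2.
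\]

A \emph{clock} is a bounded measurable function $\chi\colon E\to\R$ whose level sets are null. It reveals the noise in order of increasing $\chi$. Let $\last_\chi S$ be the point of $S$ at which $\chi$ is largest. Sorting the arguments of each multiple integral gives the predictable representation
\begin{equation}\label{eq:integrand}
    G=G_0+\int_Ez(e)\,\mathbb W(\rmd e),\qquad
    z(e)=\sum_{n\ge1}\frac{I_{n-1}\bigl(f_n(\cdot,e)\,\mathbf 1_{\{\chi<\chi(e)\}}^{\otimes(n-1)}\bigr)}{(n-1)!}.
\end{equation}
Consequently, for every measurable $w\ge0$,
\begin{equation}\label{eq:spectral}
    \int_Ew(e)\,\E|z(e)|^2\,m(\rmd e)=\int w(\last_\chi S)\,\varrho_G(S)\,\rmd S.
\end{equation}
The density $\varrho_G$ does not depend on the clock. For $E=[0,T]$ and $\chi(t)=t$ we have $\last_\chi S=\max S$.

\begin{lemma}[Change of noise]\label{lem:pullback}
Let $\tau\colon E\to[0,T]$ push $m$ to Lebesgue measure. Then $B^\tau_u:=\mathbb W(\{\tau\le u\})$ is a Brownian motion with $B_T^\tau=\mathbb W(E)$. For a functional $G$ of $\cF_0$ and $B$, let $G^\tau$ be the same functional of $\cF_0$ and $B^\tau$. Then $G^\tau_0=G_0$ and $\varrho_{G^\tau}(S)=\varrho_G(\tau S)$. Moreover, the map $S\mapsto\tau S$ preserves $\rmd S$.
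\end{lemma}

\begin{proof}
The map $f\mapsto f\circ\tau$ is a linear isometry, and $\int f\,\rmd B^\tau=\int f\circ\tau\,\rmd\mathbb W$. Hence the kernels of $G^\tau$ are $f_n\circ\tau^{\otimes n}$. The last claim holds because $\tau^{\otimes n}$ pushes $m^{\otimes n}$ to Lebesgue measure.
\end{proof}

\section{Gaussian marginals}\label{sec:gauss}

We now determine which features of a profile can be read off from the values of $V_\ell$. For $s\ge0$ and $\Sigma\succeq0$, set
\[
    \lambda_\ell(s):=\inf\left\{\frac12\int_0^T\frac{(r(t)-1)^2}{\ell(t)}\,\rmd t:\ r\ge0,\ \int_0^Tr^2\,\rmd t=s\right\},
    \qquad
    \Lambda_\ell(\Sigma):=\tr\lambda_\ell(\Sigma).
\]

\begin{theorem}[What the marginals determine]\label{thm:gauss}
Let $\ell,\ell'$ be profiles on $[0,T]$.
\begin{enumerate}[label=(\roman*)]
    \item $V_\ell(\delta_0,\cN(0,\Sigma))=\Lambda_\ell(\Sigma)$ for every $\Sigma\succeq0$.
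    \item $V_\ell$ and $V_{\ell'}$ agree for all Gaussian marginals if and only if $\ell$ and $\ell'$ are equimeasurable.
    \item $V_\ell$ and $V_{\ell'}$ agree for all marginals if and only if $\ell=\ell'$ a.e.
\end{enumerate}
\end{theorem}

The proof rests on two lemmas.

\begin{lemma}\label{lem:lambda}
Let $L:=\esssup\ell$.
\begin{enumerate}[label=(\roman*)]
    \item If $\E\int_0^T\sigma_t\sigma_t^\top\rmd t=\Sigma$, then $\frac12\E\int_0^T|\sigma_t-I_d|^2\ell(t)^{-1}\rmd t\ge\Lambda_\ell(\Sigma)$. Deterministic $\sigma$ come arbitrarily close to this bound.
    \item $\lambda_\ell$ is continuous, and $\lambda_\ell(s+s')\le\lambda_\ell(s)+s'/(2L)$ for $s,s'\ge0$. Moreover, $\lambda_\ell(0)=\frac12\int_0^T\ell^{-1}\rmd t$, and $\lambda_\ell(s)/s\to1/(2L)$ as $s\to\infty$.
    \item $\lambda_\ell=\lambda_{\ell'}$ if and only if $\ell$ and $\ell'$ are equimeasurable.
\end{enumerate}
\end{lemma}

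\begin{proof}
Let $(e_i)$ be an orthonormal eigenbasis of $\Sigma$, with eigenvalues $s_i$, and put $r_i(t):=\|\sigma_t^\top e_i\|$. Then $\int r_i^2\,\rmd t=s_i$ and
\[
    \E|\sigma_t-I_d|^2=\sum_i\|\sigma_t^\top e_i-e_i\|^2\ge\sum_i(r_i(t)-1)^2.
\]
Equality holds for $\sigma_t=\sum_ir_i(t)e_ie_i^\top$. This proves (i).

Rescaling $r$ shows that $\lambda_\ell^{1/2}$ is Lipschitz in $s^{1/2}$. Next, let $A:=\{\ell>L-\delta\}$ and increase $r^2$ by $s'\mathbf 1_A/|A|$. This increases $(r-1)^2$ by at most the same amount, so the inequality in (ii) follows as $\delta\downarrow0$. Together with $\lambda_\ell(s)\ge(\sqrt s-\sqrt T)^2/(2L)$, it gives the limit. The value at $0$ is clear.

The map $v\mapsto(\sqrt v-1)^2$ is convex. By Jensen's inequality we may therefore restrict the infimum defining $\lambda_\ell$ to functions $r$ of $\ell$. Hence $\lambda_\ell$ depends only on the distribution of $\ell$. Conversely, pointwise minimization gives
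\[
    \inf_{s\ge0}\{2\lambda_\ell(s)+cs\}=\int_0^T\frac{c}{1+c\,\ell(t)}\,\rmd t,\qquad c>0.
\]
The Taylor coefficients at $c=0$ determine all moments of the bounded function $\ell$.
\end{proof}

\begin{lemma}\label{lem:cosh}
Let $K>0$. If $V_\ell(\delta_0,\eta)\le K\,V_{\ell'}(\delta_0,\eta)$ for all $\eta\in\cP_2(\Rd)$, then
\[
    K\int_0^T\ell(t)\cosh(\xi t)\,\rmd t\ge\int_0^T\ell'(t)\cosh(\xi t)\,\rmd t\qquad\text{for all }\xi>0.
\]
\end{lemma}

\begin{proof}
Let $\varphi(y):=\cos(\sqrt\xi\,y_1)$ and $P:=\nabla\varphi(B_T)$. By Proposition~\ref{prop:reduction},
\[
    u_\ell(\delta):=\inf_\eta\left\{V_\ell(\delta_0,\eta)+\delta\int\varphi\,\rmd\eta\right\}
    =\inf_{G\in L^2}\bigl\{\cE_\ell(G)+\delta\,\E\varphi(B_T+G)\bigr\}.
\]
Taylor's formula gives $|\E\varphi(B_T+G)-\E\varphi(B_T)-\E[P\cdot G]|\le C\cE_\ell(G)$. Hence
\[
    u_\ell(\delta)=\delta\,\E\varphi(B_T)-\delta^2\cQ_\ell(P)+O(\delta^3)\qquad\text{as }\delta\downarrow0.
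\]
The hypothesis implies $u_\ell(\delta)\le Ku_{\ell'}(\delta/K)$, and so $K\cQ_\ell(P)\ge\cQ_{\ell'}(P)$. Finally, $P_0=0$, and the integrand of $P$ has the single non-zero entry $-\xi e^{-\xi(T-t)/2}\cos(\sqrt\xi\,B_t^1)$. Its second moment is $\xi^2e^{-\xi T}\cosh(\xi t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Let $(X_0,M)$ be admissible for $V_\ell(\mu,\nu)$, and put $\Sigma_1:=\E\int\sigma\sigma^\top\rmd t$. Let $\ell'$ be equimeasurable with $\ell$. By Lemma~\ref{lem:lambda}(i) and (iii),
\begin{equation}\label{eq:gaussianize}
    {\rm cost}(X_0,M)\ \ge\ \frac{\|M_0-X_0\|^2}{2T}+\Lambda_\ell(\Sigma_1)\ \ge\ V_{\ell'}\bigl(\mu,\Law(M_0)*\cN(0,\Sigma_1)\bigr).
\end{equation}
The last measure has the same mean and covariance as $\nu$.

In (i), the upper bound follows by taking $M_0=0$. For the lower bound, note that $\Sigma_1\preceq\Sigma$ and $\tr(\Sigma-\Sigma_1)=\|M_0\|^2$. The ordered eigenvalues of $\Sigma$ dominate those of $\Sigma_1$. So Lemma~\ref{lem:lambda}(ii) and $L\ge T$ show that the middle term of \eqref{eq:gaussianize} is at least $\Lambda_\ell(\Sigma)$.

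Now let $\mu,\nu$ be Gaussian. Replace $(X_0,M_0)$ by a Gaussian vector with the same mean and covariance. This leaves the middle term of \eqref{eq:gaussianize} unchanged, and the last measure becomes $\nu$. Thus $V_\ell(\mu,\nu)\ge V_{\ell'}(\mu,\nu)$, and equality follows by symmetry. The converse in (ii) follows from (i) and Lemma~\ref{lem:lambda}(iii).

If $V_\ell=V_{\ell'}$, Lemma~\ref{lem:cosh} gives $\int_0^T(\ell-\ell')t^{2k}\,\rmd t=0$ for all integers $k\ge0$. Hence $\ell=\ell'$ a.e.
\end{proof}

\section{The rearrangement inequality}\label{sec:main}

We turn to equimeasurable profiles and arbitrary marginals.

\begin{definition}[Postponement]
A profile $\ell'$ is a postponement of $\ell$ if $\ell'=\ell\circ\tau$ for a measure-preserving map $\tau\colon[0,T]\to[0,T]$ such that
\[
    \ell'(s)\le\ell'(t)\qquad\text{for a.e. }(s,t)\text{ with }s<t\text{ and }\tau(s)>\tau(t).
\]
\end{definition}

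In words, whenever two times change their order, the one with the larger value ends up later. The map $\tau$ need not be invertible.

\begin{theorem}[Rearrangement inequality]\label{thm:main}
Let $\ell$ be a profile.
\begin{enumerate}[label=(\roman*)]
    \item If $\ell'$ is a postponement of $\ell$, then $V_{\ell'}\le V_\ell$. Equality holds for Gaussian marginals. Unless $\ell'=\ell$ a.e., the inequality is strict for some marginals.
    \item The inequalities \eqref{eq:R} hold, and the constant in the last of them is optimal.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $F\sim\nu$ and $G:=F-X_0-B_T$. Apply Lemma~\ref{lem:pullback} with $\mathbb W=\rmd B$. Then $F^\tau\sim\nu$ and $G^\tau=F^\tau-X_0-B_T$. Let $s_S$ be the point of $S$ with the largest image under $\tau$, so that $\ell(\max\tau S)=\ell'(s_S)$. By \eqref{eq:spectral} and Lemma~\ref{lem:pullback},
\begin{equation}\label{eq:deficit}
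    \cE_\ell(G)-\cE_{\ell'}(G^\tau)=\frac12\int\left(\frac1{\ell'(s_S)}-\frac1{\ell'(\max S)}\right)\varrho_G(\tau S)\,\rmd S.
\end{equation}
If $s_S\ne\max S$, then $s_S<\max S$ and $\tau(s_S)>\tau(\max S)$. Hence the integrand is non-negative a.e., and Proposition~\ref{prop:reduction} gives $V_{\ell'}\le V_\ell$. The other claims in (i) follow from Theorem~\ref{thm:gauss}.

For (ii), suppose first that $\ell$ takes finitely many values, on sets $A_1,\dots,A_k$. The map
\[
    t\longmapsto|A_1|+\dots+|A_{i-1}|+|A_i\cap[0,t]|\qquad(t\in A_i)
\]
preserves measure and is invertible up to null sets. If the sets are listed by decreasing value, it exhibits $\ell$ as a postponement of $\ell^\downarrow$. If they are listed by increasing value, its inverse exhibits $\ell^\uparrow$ as a postponement of $\ell$. So $V_{\ell^\uparrow}\le V_\ell\le V_{\ell^\downarrow}$.

In general, choose $\ell_\delta$ with finitely many values and $\ell\le\ell_\delta\le(1+\delta)\ell$. Then $V_{\ell_\delta}\le V_\ell\le(1+\delta)V_{\ell_\delta}$, and the same holds for the monotone rearrangements. Let $\delta\downarrow0$.

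With $K_0:=\esssup\ell/\essinf\ell$ we have $\ell^\uparrow\le K_0\ell^\downarrow$, and hence $V_{\ell^\downarrow}\le K_0V_{\ell^\uparrow}$. If this inequality holds with a constant $K$, Lemma~\ref{lem:cosh} with $\xi\to\infty$ gives $K\ell^\downarrow(T-)\ge\ell^\uparrow(T-)$. That is, $K\ge K_0$.
\end{proof}

For a constant penalty we can determine all equality cases. By Brownian scaling we may take $T=1$. Put
\[
    \ell_0(t):=1-t+1/\beta .
\]
We use the following facts from \cite[Theorem~3.1]{HPT}. First,
\begin{equation}\label{eq:HPTdual}
    \VSB^\beta(\mu,\nu)=\max_{\substack{f\in L^1(\nu)\\ \beta\text{-semiconcave}}}\left\{\int f\,\rmd\nu-\int q_\beta\Box\log\bigl(e^{-q_\beta\Box(-f)}*\gamma\bigr)\,\rmd\mu\right\},
\end{equation}
where $\Box$ now denotes the infimal convolution of functions. Second, let $f$ be a maximizer, $g_1:=e^{-q_\beta\Box(-f)}$ and $g_t:=g_1*\gamma_{0;1-t}$. Then $\VSB^\beta(\mu,\nu)$ is attained by
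\begin{equation}\label{eq:HPTbridge}
    \rmd X_t=p_t\,\rmd t+(I_d+Z_t/\beta)\,\rmd B_t,\qquad\rmd Y_t=p_t\,\rmd t+\rmd B_t.
\end{equation}
Here $p_t=\nabla\log g_t(Y_t)=\beta(X_t-Y_t)$ and $Z_t=\nabla^2\log g_t(Y_t)$. The starting point $Y_0$ is a function of $X_0$, and $g_0(Y_0)<\infty$.

We call the bridge \emph{linear} if $\log g_1$ is a polynomial of degree at most two. In that case $Y_0$ is an affine function of $X_0$, and \eqref{eq:HPTbridge} is a linear equation.

\begin{theorem}[Equality cases]\label{thm:rigidity}
Let $\ell$ be equimeasurable with $\ell_0$ but not a.e.\ equal to it. Then
\[
    V_\ell(\mu,\nu)\le\VSB^\beta(\mu,\nu),
\]
with equality if and only if the Schr\"odinger--Bass bridge from $\mu$ to $\nu$ is linear. If $\mu$ is Gaussian, this happens if and only if $\nu$ is Gaussian.
\end{theorem}

\begin{proof}
The inequality is part of \eqref{eq:R}. The last sentence follows from the stated equivalence: a linear bridge preserves Gaussianity, and Gaussian marginals give equality by Theorem~\ref{thm:gauss}.

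\emph{Part 1: linear bridges give equality.} Put $v:=q_1-f/\beta$, so that $\log g_1=\beta v^*-q_\beta$. Replacing $v$ by $v^{**}$ leaves $g_1$ unchanged and does not decrease $f$, so we may assume $v=v^{**}$. If $v^*$ is quadratic, then $f$ is a quadratic polynomial on an affine subspace that carries $\nu$.

Let $\nu'$ have the same mean and covariance as $\nu$. Then $\nu'$ is carried by the same subspace, and $\int f\,\rmd\nu'=\int f\,\rmd\nu$. By \eqref{eq:HPTdual}, $\VSB^\beta(\mu,\nu')\ge\VSB^\beta(\mu,\nu)$. Now \eqref{eq:gaussianize}, with $\ell'=\ell_0$, gives $V_\ell(\mu,\nu)\ge\VSB^\beta(\mu,\nu)$.

\emph{Part 2: moving away from time zero.} From now on assume equality. Since $g_0$ is finite somewhere, $g$ is positive and smooth on $(0,1)\times\Rd$. It may be singular at time zero, so we first undo the rearrangement near that time.

The map $\tau:=1+1/\beta-\ell$ preserves measure and satisfies $\ell=\ell_0\circ\tau$. The pairs $s<t$ with $\tau(s)>\tau(t)$ form a set of positive measure, for otherwise $\tau(t)=|\{\tau<\tau(t)\}|=t$ a.e. Fix $t_1>0$ so small that this remains true for pairs in $D:=\{\tau>t_1\}$. Define
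\[
    \tau_1:=\tau\ \text{ off }D,\qquad\tau_1(t):=t_1+|D\cap[0,t]|\ \text{ on }D.
\]
Then $\tau_1$ preserves measure. Up to null sets, it maps $D$ increasingly and bijectively onto $(t_1,1]$. Let $\tau_2:=\tau\circ(\tau_1|_D)^{-1}$. Put $\ell_1:=\ell_0$ on $[0,t_1]$ and $\ell_1:=\ell_0\circ\tau_2$ on $(t_1,1]$, so that $\ell=\ell_1\circ\tau_1$.

If $s<t$ and $\tau_1(s)>\tau_1(t)$, then $t\notin D$ and $\tau(s)>\tau(t)$, whence $\ell(s)<\ell(t)$. So $\ell$ is a postponement of $\ell_1$, and
\begin{equation}\label{eq:l1}
    \VSB^\beta(\mu,\nu)=V_\ell(\mu,\nu)\le V_{\ell_1}(\mu,\nu).
\end{equation}
The map $\tau_2$ preserves Lebesgue measure on $(t_1,1]$ and reverses a set of pairs of positive measure.

\emph{Part 3: a competitor.} By \eqref{eq:HPTbridge}, $\rmd p=Z\,\rmd B$. Hence $M_t:=X_t+(1-t)p_t$ satisfies $\rmd M=(I_d+\ell_0Z)\,\rmd B$. Its cost for the profile $\ell_0$ is
\[
    \frac12\|p_0\|^2+\frac12\E\int_0^1\ell_0|Z_t|^2\,\rmd t=\frac12\E\int_0^1|p_t|^2+\frac1\beta|Z_t|^2\,\rmd t=\VSB^\beta(\mu,\nu).
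\]
By pathwise uniqueness on $[t_1,1)$, the variable $G:=\int_{t_1}^1\ell_0Z\,\rmd B$ is a functional of $Y_{t_1}$ and of the increments of $B$ after $t_1$. Keep $M$ on $[0,t_1]$, and continue it by the conditional expectations of
\[
    M_{t_1}+B_1-B_{t_1}+G^{\tau_2}\sim\nu.
\]
The cost of this martingale for the profile $\ell_1$ is $\VSB^\beta(\mu,\nu)$ minus the right-hand side of \eqref{eq:deficit}. Here \eqref{eq:deficit} is formed on $(t_1,1]$, with $\tau_2$, $\ell_1$ and $\cF_{t_1}$ in place of $\tau$, $\ell'$ and $\cF_0$. Its integrand is non-negative, so by \eqref{eq:l1} it vanishes a.e.

\emph{Part 4: conclusion.} For $s\in(t_1,1)$, put $u:=\tau_2(s)$ and $A':=\{t>s:\tau_2(t)<u\}$. Let $S=\{s\}\cup R$, where the finite set $R\subset\{\tau_2<u\}$ meets $A'$. Then $s_S=s$ and $\ell_1(s)<\ell_1(\max S)$. By Fubini's theorem, for a.e.\ $s$ we therefore have $\varrho_G(\{u\}\cup\tau_2R)=0$ for a.e.\ such $R$.

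Choose such an $s$ with $|A'|>0$, and such that the integrand $\ell_0(u)Z_u$ of $G$ is given by \eqref{eq:integrand}. Let $A\subset(t_1,u)$ be the set on which the image of Lebesgue measure on $A'$ under $\tau_2$ has positive density. Then $|A|>0$, and the kernels of $Z_u$ vanish a.e.\ whenever one argument lies in $A$. Thus $Z_u=\nabla^2\log g_u(Y_u)$ depends only on $Y_{t_1}$ and on the noise outside $A$. By Lemma~\ref{lem:sde}, $\nabla^2\log g_u$ is constant.

Up to a Gaussian factor and a dilation, $g_u$ is the Laplace transform of the measure $e^{-|y|^2/(2(1-u))}g_1(y)\,\rmd y$. This transform is therefore the exponential of a quadratic polynomial. So the measure is a multiple of a Gaussian law, and $\log g_1$ is quadratic.
\end{proof}

\section{Infimal convolutions of Schr\"odinger--Bass problems}\label{sec:conv}

We now return to the question of the introduction. For $\boldsymbol\beta=(\beta_1,\dots,\beta_n)\in(0,\infty)^n$, write
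\[
    V^{\boldsymbol\beta}:=\VSB^{\beta_1}\Box\cdots\Box\VSB^{\beta_n},\qquad\theta_i:=\frac1{\beta_i}+n-i.
\]
This is \eqref{eq:SB} on $[0,n]$, with the schedule equal to $\beta_i$ on $[i-1,i)$. Indeed, an admissible process can be restricted to the unit intervals, and optimal bridges can be run in succession. The profile consists of $n$ descending ramps,
\[
    \ell(t)=\theta_i+i-t,\qquad t\in[i-1,i).
\]

\subsection{The exchange relation}

\begin{theorem}[Exchange relation]\label{thm:exchange}
Let $\boldsymbol\beta,\boldsymbol\beta'\in(0,\infty)^n$ have shifted parameters $\theta,\theta'$.
\begin{enumerate}[label=(\roman*)]
    \item $V^{\boldsymbol\beta}$ and $V^{\boldsymbol\beta'}$ agree for all Gaussian marginals if and only if $\theta'$ is a permutation of $\theta$.
    \item Suppose that $\theta'$ arises from $\theta$ by one or more exchanges of adjacent entries, each of which moves the larger entry to the right. Then $V^{\boldsymbol\beta'}\le V^{\boldsymbol\beta}$, and the inequality is strict for some marginals.
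\end{enumerate}
\end{theorem}

\begin{proof}
We have $\int_0^ne^{\xi\ell(t)}\rmd t=\xi^{-1}(e^\xi-1)\sum_ie^{\xi\theta_i}$. So (i) follows from Theorem~\ref{thm:gauss}(ii).

For (ii), every permutation of $\theta$ defines a profile. By Theorem~\ref{thm:main}(i), it suffices to show that exchanging two ramps with $\delta:=\theta_i-\theta_{i+1}>0$ is a postponement. If $\delta\ge1$, all values on the first ramp exceed those on the second, and we exchange the two intervals.

If $\delta<1$, cut the two ramps into four consecutive pieces $J_1,J_2,J_3,J_4$, of lengths $\delta$, $1-\delta$, $1-\delta$, $\delta$. The profile runs through the same values $[\theta_i,\theta_{i+1}+1]$ on $J_2$ and on $J_3$. It is larger on $J_1$ and smaller on $J_4$. The order $J_2,J_4,J_1,J_3$ produces the exchanged ramps. It reverses only the pairs $(J_1,J_2)$, $(J_1,J_4)$ and $(J_3,J_4)$, and in each of them the larger values move to the right.
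\end{proof}

For $n=2$ this is \eqref{eq:X}. The equality case stated in the introduction follows from Theorem~\ref{thm:rigidity}, since $\VSB^{1/2}\Box\VSB^{1/2}$ has a constant schedule.

\subsection{Exchanging the factors without a shift}
If the $\beta_i$ themselves are exchanged, the distribution of the profile changes. Gaussian marginals then detect the difference, with either sign.

\begin{example}\label{ex:gauss}
Let $\varepsilon:=1/\beta<\varepsilon':=1/\beta'$. The order $(\beta,\beta')$ has $\theta=(\varepsilon+1,\varepsilon')$, and the order $(\beta',\beta)$ has $\theta=(\varepsilon'+1,\varepsilon)$. By Theorem~\ref{thm:gauss}(i) and Lemma~\ref{lem:lambda}(ii), the value from $\delta_0$ to $\cN(0,sI_d)$ tends to $\frac d2\sum_i\log(1+1/\theta_i)$ as $s\downarrow0$. By strict convexity, this is smaller for $(\beta,\beta')$. As $s\to\infty$, the value is asymptotic to $ds/(2+2\max_i\theta_i)$. This is smaller for $(\beta',\beta)$.
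\end{example}

The second effect disappears when the process is not forced to spread out. Define
\[
    \check V(\mu,\nu):=\inf_{\nu'\cvx\nu}V(\mu,\nu').
\]

\begin{theorem}[Targets in convex order]\label{thm:convex}
Let $\beta_i>\beta_{i+1}$, and let $\boldsymbol\beta'$ be $\boldsymbol\beta$ with these two entries exchanged. Then $\check V^{\boldsymbol\beta}\le\check V^{\boldsymbol\beta'}$. In particular, among all orders of the factors, the decreasing order of the penalties is the cheapest and the increasing order is the most expensive.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:reduction}, $\check V_\ell(\mu,\nu)$ is the infimum of
\[
    \cE_\ell(F-X_0-B_T)=\sup_{P\in L^2}\bigl\{\E[P\cdot(X_0+B_T-F)]-\cQ_\ell(P)\bigr\}
\]
over the set $\cC_\nu$ of Lemma~\ref{lem:hull}. That lemma and the minimax theorem~\cite{Fan} give
\begin{equation}\label{eq:dualcheck}
    \check V_\ell(\mu,\nu)=\sup_{P\in L^2}\{J(P)-\cQ_\ell(P)\},
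\end{equation}
where $J(P):=\E[P\cdot(X_0+B_T)]-\MCov(\Law(P),\nu)$. The functional $J$ is continuous on $L^2$.

Put $\varepsilon:=1/\beta_i$ and $\varepsilon':=1/\beta_{i+1}$. Cut the two unit intervals into pieces of equal length $h\le\varepsilon'-\varepsilon$. It suffices to exchange two adjacent pieces at a time. So let the reciprocal of the schedule equal $\varepsilon$ on $I_1=[a,a+h)$ and $\varepsilon'$ on $I_2=[a+h,a+2h)$. Let $\ell$ and $\tilde\ell$ be the profiles before and after the exchange. For $r\in[0,h)$, set $\ell_1(r):=\ell(a+r)$ and $\ell_2(r):=\ell(a+h+r)$. Both functions decrease with slope $-1$, and
\[
    \ell_1\le\ell_2,\qquad\tilde\ell(a+r)=\ell_2(r)+h,\qquad\tilde\ell(a+h+r)=\ell_1(r)-h.
\]
Let $\chi(t):=t-h$ on $I_2$ and $\chi(t):=t$ elsewhere. This clock reveals the increments $B^1$ and $B^2$ of $B$ over $I_1$ and $I_2$ simultaneously. Define $\cQ^\chi_\ell$ like $\cQ_\ell$, but with the integrand \eqref{eq:integrand} for this clock.

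\emph{Claim 1: $\cQ_\ell^\chi\le\cQ_\ell$ and $\cQ_{\tilde\ell}\le\cQ^\chi_{\tilde\ell}$.}

If $\last_\chi S\ne\max S$, then $\max S=a+h+r$ and $\last_\chi S=a+r'$ with $r<r'$. In that case
\[
    \ell(\last_\chi S)=\ell_1(r')\le\ell_2(r)=\ell(\max S),
\]
\[
    \tilde\ell(\max S)=\ell_1(r)-h\le\ell_2(r')+h=\tilde\ell(\last_\chi S).
\]
The claim follows from \eqref{eq:spectral}.

\emph{Claim 2: for a dense set of $P$ there is $\tilde P$ with $J(\tilde P)=J(P)$ and $\cQ^\chi_{\tilde\ell}(\tilde P)\le\cQ^\chi_\ell(P)$.}

Take $P$ whose integrands $z^1,z^2$ against $B^1,B^2$, for the clock $\chi$, are simple processes on a common grid. On each step of the grid on which $|z^1|>|z^2|$, exchange the increments of $B^1$ and $B^2$. This defines a Brownian motion $\hat B$, independent of $\cF_0$, with $\hat B_T=B_T$. The exchanges can be undone one step at a time, so $\hat B$ and $B$ generate the same filtration for the clock $\chi$.

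Hence $P=\tilde P(X_0,U,\hat B)$ for a functional $\tilde P$, and $J(\tilde P)=J(P)$. The integrand against $\hat B$ is unchanged outside $I_1\cup I_2$. Its squared norm is $m_-:=\min_j|z^j|^2$ on $I_1$ and $m_+:=\max_j|z^j|^2$ on $I_2$. The claim follows from
\[
    (\ell_2+h)\,m_-+(\ell_1-h)\,m_+\le\ell_2m_-+\ell_1m_+\le\ell_1|z^1|^2+\ell_2|z^2|^2.
\]

The two claims give $\cQ_{\tilde\ell}(\tilde P)\le\cQ_\ell(P)$. By \eqref{eq:dualcheck} and continuity, $\check V_\ell\le\check V_{\tilde\ell}$.
\end{proof}

\section{Shuffling, reversal and Gaussian saturation}\label{sec:shuffle}

Throughout this section $T=1$. If a profile is shuffled very finely, all of its values are available at every instant. This suggests the time-homogeneous problem
\begin{equation}\label{eq:sh}\tag{SB$\ell$s}
    V^{\rm sh}_\ell(\mu,\nu):=
    \inf_{\substack{X_0\sim\mu,\ M_1\sim\nu\\ \rmd M_t=\sigma_t\rmd B_t}}
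    \E\left[\frac12|M_0-X_0|^2+\int_0^1\Lambda_\ell(\sigma_t\sigma_t^\top)\,\rmd t\right].
\end{equation}
By Theorem~\ref{thm:gauss}, it is determined by the Gaussian values of $V_\ell$.

\begin{theorem}[The shuffled problem]\label{thm:shuffle}
Every profile $\ell$ satisfies $V_{\ell^\uparrow}\le V_\ell^{\rm sh}\le V_{\ell^\downarrow}$.
\end{theorem}

\begin{proof}
\emph{Part 1: the upper bound.} We may assume that $\ell$ is non-increasing. Let $F\sim\nu$ and $G:=F-X_0-B_1$. Let $\mathbb W$ be a white noise on the square $[0,1]^2$. Apply Lemma~\ref{lem:pullback} with $\tau(s,u):=u$, and let $z(s,u)$ be the integrand of $G^\tau$ for the clock $\chi(s,u):=s$. Since $\ell(\tau(\last_\chi S))\ge\ell(\max\tau S)$, formula \eqref{eq:spectral} gives
\[
    \frac12\|G_0\|^2+\frac12\iint\frac{\E|z(s,u)|^2}{\ell(u)}\,\rmd s\,\rmd u\le\cE_\ell(G).
\]
Let $M_s$ be the conditional expectation of $F^\tau$ given $\cF_0$ and the noise on $[0,s]\times[0,1]$. This is a continuous martingale with $M_0=X_0+G_0$, $M_1\sim\nu$ and
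\[
    \rmd\langle M\rangle_s=\Sigma_s\,\rmd s,\qquad\Sigma_s:=\int_0^1(I_d+z(s,u))(I_d+z(s,u))^\top\rmd u.
\]
On an extension of the probability space, $\rmd M=\Sigma^{1/2}\rmd B'$ for a Brownian motion $B'$; see \cite[Theorem~18.12]{Kallenberg}. Lemma~\ref{lem:lambda}(i), applied for fixed $s$ and $\omega$, gives
\[
    \Lambda_\ell(\Sigma_s)\le\frac12\int_0^1\frac{|z(s,u)|^2}{\ell(u)}\,\rmd u.
\]
Hence $V_\ell^{\rm sh}(\mu,\nu)\le\cE_\ell(G)$, and Proposition~\ref{prop:reduction}(i) gives the upper bound.

\emph{Part 2: the lower bound.} The map $\sigma\mapsto\Lambda_\ell(\sigma\sigma^\top)$ is continuous and has quadratic growth. By this and Proposition~\ref{prop:reduction}(iii), it suffices to treat the following competitors in \eqref{eq:sh}: the volatility equals an $\cF_{k/N}$-measurable variable $\sigma_k$ on $(k/N,(k+1)/N]$, and each $\sigma_k$ takes finitely many values.

Fix $\delta>0$. For each value $\Sigma$ of $\sigma_k\sigma_k^\top$, use Lemma~\ref{lem:lambda}(i) to choose a deterministic $\varsigma_\Sigma$ on $[0,1]$ with $\int\varsigma_\Sigma\varsigma_\Sigma^\top\rmd u=\Sigma$ and energy at most $\Lambda_\ell(\Sigma)+\delta$. We build a new martingale step by step, starting from a copy of $(X_0,M_0)$. At time $k/N$, draw $\sigma_k$ from its conditional law given $X_0$, the earlier $\sigma_j$ and the grid values of $M$ so far. Then run the volatility $\varsigma_{\sigma_k\sigma_k^\top}(Nt-k)$ until time $(k+1)/N$.

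The increment is conditionally $\cN(0,\sigma_k\sigma_k^\top/N)$, as it was for the original martingale. So the terminal law is unchanged. For the periodic profile $\ell_N(t):=\ell(Nt\bmod1)$, the new cost exceeds the cost in \eqref{eq:sh} by at most $\delta$. Since $\ell_N$ is equimeasurable with $\ell$, we conclude from $V_{\ell^\uparrow}\le V_{\ell_N}$.
\end{proof}

\begin{corollary}[Gaussian saturation]\label{cor:saturation}
Let $\ell$ be a non-decreasing and $\ell'$ a non-increasing profile. For $K\ge1$ and $c\ge0$, the following are equivalent:
\begin{enumerate}[label=(\roman*)]
    \item $V_\ell\le KV_{\ell'}+cd$ for all marginals in $\cP_2(\Rd)$;
    \item the same inequality holds for the pairs $(\delta_0,\cN(0,sI_d))$, $s\ge0$;
    \item $\lambda_\ell\le K\lambda_{\ell'}+c$ on $[0,\infty)$.
\end{enumerate}
In particular, this applies to $V_{\ell'}=\VSB^\beta$ for every $\beta>0$.
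\end{corollary}

\begin{proof}
Clearly (i) implies (ii), and (ii) implies (iii) by Theorem~\ref{thm:gauss}(i). Under (iii), Theorem~\ref{thm:shuffle} gives $V_\ell\le V^{\rm sh}_\ell\le KV^{\rm sh}_{\ell'}+cd\le KV_{\ell'}+cd$.
\end{proof}

By the optimality of the constant in \eqref{eq:R}, the corollary fails if the two directions of monotonicity are interchanged.

It remains to identify the cheapest rearrangement of a constant penalty, $\ell_0^\uparrow(t)=t+1/\beta$. By \cite[Lemmas~3.2 and~A.6]{HPT}, the Schr\"odinger--Bass cost is
\[
    C^\beta_{\rm SB}(x,\eta):=\VSB^\beta(\delta_x,\eta)=\frac12|x-\bar\eta|^2+\inf_{\bar\kappa=\bar\eta}\bigl\{H(\kappa\,|\,\gamma_{\bar\eta})+W_\beta(\kappa,\eta)\bigr\},
\]
where $\kappa$ ranges over $\cP_2(\Rd)$.

\begin{proposition}[Reversal is deconvolution]\label{prop:reversal}
For $x\in\Rd$ and $\eta\in\cP_2(\Rd)$,
\[
    V_{\ell_0^\uparrow}(\delta_x,\eta)=\frac12|x-\bar\eta|^2+\sup_{\bar\kappa=\bar\eta}\bigl\{W_{\beta/(1+\beta)}(\kappa,\eta)-H(\kappa\,|\,\gamma_{\bar\eta})\bigr\}.
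\]
\end{proposition}

\begin{proof}
Write $\ell:=\ell_0^\uparrow$ and $L:=1+1/\beta$, so that $L-\ell(t)=1-t$. Since $\cE_\ell(G)=\frac12|\E G|^2+\cE_\ell(G-\E G)$, we may assume $x=\bar\eta=0$. For a centered functional $F'=B_1+\int z'\rmd B$ of $B$ alone, put
\[
    \mathcal H(F'):=\frac12\int_0^1\frac{\E|z_t'|^2}{1-t}\,\rmd t.
\]
For centered $\kappa$, the infimum of $\mathcal H(F')$ over $F'\sim\kappa$ is $H(\kappa\,|\,\gamma)$; see \cite{EM} and \cite[Lemma~2]{CFM}. The supremum in the statement therefore equals
\[
    \Theta:=\sup_{\mathcal H(F')<\infty}\left\{\frac1{2L}\cW_2^2(\Law(F'),\eta)-\mathcal H(F')\right\}.
\]
We shall use the elementary identity
\begin{equation}\label{eq:pointwise}
    \max_{z'}\left\{\frac{|z-z'|^2}{L}-\frac{|z'|^2}{L-\ell}\right\}=\frac{|z|^2}{\ell},\qquad\text{attained at }z'=-\frac{L-\ell}{\ell}\,z.
\end{equation}
Since $L\ge1$, it gives $\frac1{2L}\|F-F'\|^2-\mathcal H(F')\le\cE_\ell(F-B_1)$ for every $F\in L^2$. Taking $F\sim\eta$, we obtain $\Theta\le V_\ell(\delta_0,\eta)$.

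For the converse, let $m_2$ be the second moment of $\eta$. Form the set $\cC_\eta$ of Lemma~\ref{lem:hull} among functionals of $B$ alone. Then
\[
    \cW_2^2(\Law(F'),\eta)=\min_{F\in\cC_\eta}\bigl\{\|F-F'\|^2+m_2-\|F\|^2\bigr\}.
\]
The bracket is affine and weakly continuous in $F$. After dividing it by $2L$ and subtracting $\mathcal H(F')$, it is concave in $F'$, because $1-t\le L$. By the minimax theorem and \eqref{eq:pointwise}, there is $F\in\cC_\eta$ with
\[
    \Theta=\cE_\ell(F-B_1)+\frac{m_2-\|F\|^2}{2L}.
\]
Let $F_\delta:=\E[F\,|\,\cF_{1-\delta}]\in\cC_\eta$ and $\Delta:=B_1-B_{1-\delta}$. By Strassen's theorem~\cite{Strassen}, there is a function $\hat F\sim\eta$ of $(F_\delta,\Delta)$ with $\E[\hat F\,|\,\cF_{1-\delta}]=F_\delta$. Hence
\[
    V_\ell(\delta_0,\eta)\le\cE_\ell(\hat F-B_1)\le\cE_\ell(F-B_1)+\frac{\|\hat F-F_\delta-\Delta\|^2}{2(L-\delta)}.
\]
Since $\|\hat F-F_\delta\|^2=m_2-\|F_\delta\|^2$, the right-hand side tends to $\Theta$ as $\delta\downarrow0$.
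\end{proof}

\begin{remark}[The Schr\"odinger limit]\label{rem:santalo}
Let $\eta,\kappa$ be centered, and let $\ell$ be equimeasurable with $\ell_0$. Proposition~\ref{prop:reversal} and \eqref{eq:R} give
\[
    W_{\beta/(1+\beta)}(\kappa,\eta)-H(\kappa\,|\,\gamma)\le V_\ell(\delta_0,\eta)\le C_{\rm SB}^\beta(0,\eta)\le H(\eta\,|\,\gamma).
\]
By Theorem~\ref{thm:shuffle}, the same holds with $V^{\rm sh}_{\ell_0}$ in place of $V_\ell$. As $\beta\uparrow\infty$, the outer terms yield Fathi's inequality
\[
    \tfrac12\cW_2^2(\kappa,\eta)\le H(\kappa\,|\,\gamma)+H(\eta\,|\,\gamma),
\]
the dual form of the functional Blaschke--Santal\'o inequality~\cite{AKM,Fathi}. In the same limit, $\Lambda_{\ell_0}(\Sigma)$ increases to $\frac12(\tr\Sigma-d-\log\det\Sigma)$, by \cite[Lemma~5.3]{HPT}. This is the running cost of the specific relative entropy used in \cite{Cont}.
\end{remark}

\begin{remark}
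We have not characterized all pairs of profiles with $V_\ell\le V_{\ell'}$. Theorem~\ref{thm:main} gives a sufficient condition, Lemma~\ref{lem:cosh} a necessary one, and Corollary~\ref{cor:saturation} a complete answer for oppositely monotone profiles. The marginals that give equality in Theorem~\ref{thm:main} have been determined only for a constant penalty.
\end{remark}

\appendix
\section{Auxiliary results}\label{sec:aux}

\begin{lemma}\label{lem:transfer}
On some filtered space, let $B$ be a Brownian motion and let $X_0\sim\mu$ be $\cF_0$-measurable. Let $0=t_0<\dots<t_N=T$, put $\Delta_k:=B_{t_{k+1}}-B_{t_k}$, and let $\vartheta_k$, $0\le k\le N$, be $\cF_{t_k}$-measurable random vectors. Then the space $\Omega$ of Section~\ref{sec:reduction} carries $\cF_{t_k}$-measurable vectors $\vartheta_k'$ such that $(X_0,\vartheta',\Delta)$ has the law of the original $(X_0,\vartheta,\Delta)$.
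\end{lemma}

\begin{proof}
Split $U$ into independent uniform variables $U_0,\dots,U_N$. Using $U_k$, draw $\vartheta_k'$ from the conditional law of $\vartheta_k$ given $(X_0,\vartheta_j,\Delta_j:j<k)$; see \cite[Theorem~6.10]{Kallenberg}. On both spaces, $\Delta_k$ is Gaussian and independent of everything drawn up to time $t_k$. The laws therefore agree by induction.
\end{proof}

\begin{lemma}\label{lem:hull}
Let $\nu\in\cP_2(\Rd)$. On any probability space, the set $\cC_\nu:=\{F\in L^2:\Law(F)\cvx\nu\}$ is convex and weakly compact. Moreover,
\[
    \max_{F\in\cC_\nu}\E[F\cdot P]=\MCov(\Law(P),\nu)\qquad\text{for every }P\in L^2.
\]
\end{lemma}

\begin{proof}
The set is bounded. It is also defined by the closed convex constraints $\E\psi(F)\le\int\psi\,\rmd\nu$, with $\psi$ convex and Lipschitz. This proves the first claim.

For $F\in\cC_\nu$, Strassen's theorem provides $N\sim\nu$ on an extension of the space, with $\E[N\,|\,F,P]=F$. Thus $\E[F\cdot P]=\E[N\cdot P]\le\MCov(\Law(P),\nu)$. Equality holds for $F=\E[N\,|\,P]$ when $(P,N)$ is an optimal coupling.
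\end{proof}

\begin{lemma}\label{lem:sde}
Let $b$ be smooth on $[t_1,u]\times\Rd$, and let $Y$ solve $\rmd Y_t=b(t,Y_t)\,\rmd t+\rmd B_t$ on $[t_1,u]$. Let $\Psi\in C^1(\Rd)$, and let $A\subset[t_1,u]$ have positive measure. Suppose that $\Psi(Y_u)$ is measurable with respect to $Y_{t_1}$ and the integrals $\int_{t_1}^uk\cdot\rmd B$ with deterministic $k$ vanishing on $A$. Then $\Psi$ is constant.
\end{lemma}

\begin{proof}
Condition on a typical value $y$ of $Y_{t_1}$. Let $O$ be the set of continuous paths $\omega$, starting from $0$, for which
\[
    y_t=y+\int_{t_1}^tb(s,y_s)\,\rmd s+\omega_t
\]
has a solution on all of $[t_1,u]$. This set is open and has full Wiener measure, and $\omega\mapsto y_u(\omega)$ is continuously differentiable on it.

Let $k\in L^2$ vanish outside $A$, and put $\omega^k:=\omega+\int_{t_1}^\cdot k_s\,\rmd s$. By the hypothesis and the Cameron--Martin theorem, $\Psi(y_u(\omega^k))=\Psi(y_u(\omega))$ for a.e.\ $\omega$. By continuity, the same holds whenever $\omega$ and $\omega^k$ both lie in $O$. Replace $k$ by $\delta k$ and differentiate at $\delta=0$. We obtain
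\[
    \nabla\Psi(y_u(\omega))\cdot\int_AJ_sk_s\,\rmd s=0\qquad\text{for every }\omega\in O,
\]
where $J_s$ is the Jacobian of the flow from time $s$ to time $u$. Each $J_s$ is invertible. The choice $k_s=\mathbf 1_A(s)J_s^\top\nabla\Psi(y_u(\omega))$ therefore gives $\nabla\Psi(y_u(\omega))=0$.

Finally, every point of $\Rd$ equals $y_u(\omega)$ for some $\omega\in O$: let $y_\cdot$ be the straight line to that point, and solve for $\omega$.
\end{proof}

\end{document}
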